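# Recycled Features Make Overparameterized Ensembles Exactly Equivalent to Infinite-Width Models

Claude

*Autonomous unpublished manuscript*

## Abstract

With Gaussian features, an infinite ensemble of overparameterized ridgeless random feature (RF) regressors equals the infinite-width regressor. Dern, Cunningham and Pleiss (2025) state this equivalence for general features, under a tail condition and a rank condition. We show that their statement is false, and that no way of training members on a fixed number of i.i.d. features can repair it without knowledge of the feature distribution. We then prove the equivalence with neither condition, after one change: each member inherits $N$ features from its predecessor, where $N$ is the number of training points. The members remain ordinary least-norm interpolators, they are averaged with equal weights, and every width $D>N$ works. The equivalence also holds at finite budgets. Under moment conditions, members of width $D\gg N\log N$ reproduce, to first order, the single model trained on all of their features. For determinantal averaging, an existing exact correction, the variance can be larger by a factor $\exp(\Omega(N^2/D))$. A variant gives exact equivalence for every positive ridge.

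## 1 Introduction

Ensembles of overparameterized networks often predict much like one larger network (Abe et al., 2022). RF regression offers an explanation. If the features are Gaussian, the average of infinitely many least-norm interpolators of width $D>N$ is the kernel interpolator, which is also the infinite-width limit of a single model.

The features of neural networks are not Gaussian. The main theorem of Dern et al. (2025, Theorem 3.2) asserts the same identity whenever certain products of whitened features are sub-exponential and the feature matrix has full rank almost surely. We call these the *tail and rank conditions*. The rank condition excludes ReLU features. More seriously, the two conditions do not imply the identity. This leaves two questions:

1. Can an equally weighted ensemble of least-norm regressors of fixed width equal the infinite-width model for every feature distribution?
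2. If so, does it also match a single large model when both have the same finite number of features?

We answer both positively using *recycled ensembles*. Each member is pruned at random to $N$ features, and the next member adds $D-N$ fresh ones. The procedure never uses the kernel, and pruning looks only at feature values on the training inputs.

### 1.1 Related Work

**Overparameterized RF ensembles.** Jacot et al. (2020) relate the average Gaussian RF predictor to kernel regression with an effective ridge. Ruben et al. (2024) compare ensembles with single models under Gaussian universality. Dern et al. (2025) consider general features. Their finite-budget bound contains a term that does not vanish as the width and ensemble size grow. Kim (2026) computes finite-width corrections that the kernel alone does not determine.

**Bias of least squares.** A least-norm RF prediction is a linear functional of a least squares fit in which the features play the role of samples. Such fits are known to be biased; Niu et al. (2026) give approximate corrections under row sampling. Two exact corrections are closest to our work.

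Dereziński and Mahoney (2019) weight independent estimators by determinants. Proposition 3.5 shows that this can be exponentially inefficient. Dereziński, Warmuth and Hsu (2022) prove that adding $N$ volume-sampled points to an i.i.d. sample removes the bias, and we rely on this identity. Their sampler for general distributions needs bounded whitened features and a covariance estimate, and their near-optimal loss bound samples the remaining points by leverage. We need none of these, and our budget counts every feature drawn.

**Markov chains.** Our transition is the domain sparsification walk of Anari and Dereziński (2020). Anari, Liu and Vuong (2022) bound its mixing time on finite ground sets up to polylogarithmic factors. For $N=1$ it is iterated sampling importance resampling (Andrieu et al., 2018), and our ensemble becomes an estimator of the type studied by Cardoso et al. (2022) for bounded weights. Theorem 3.2 combines this walk with the identity of Dereziński et al. (2022). Most of the new work lies in the quantitative results, Theorems 3.3 and 3.6.

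### 1.2 Contributions

For Question 1, we show that members trained on i.i.d. features cannot give the equivalence in general (Proposition 3.1). Recycled members give it for every square-integrable feature distribution with an invertible kernel matrix, and for every $D>N$ (Theorem 3.2). We extend this to ridge regression (Theorem 3.8).

For Question 2, we prove that the recycled ensemble and the single model trained on its features have the same leading fluctuation (Theorem 3.3 and Corollary 3.4). The bounds are non-asymptotic and allow unbounded features. Their width condition is sharp up to a constant (Proposition 3.5). We also bound the dependence that recycling creates (Theorem 3.6).

## 2 Setup

Fix inputs $x_1,\dots,x_N$ and responses $y\in\mathbb R^N$. A feature is a function $\phi(\omega,\cdot)$ with $\omega\sim\pi$. We assume that the kernel $k(x,x')=\mathbb E[\phi(\omega,x)\phi(\omega,x')]$ is finite and that $K=[k(x_i,x_j)]_{ij}$ is invertible.

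For a finite multiset $\mathcal W=\{\omega_j\}$, put $\Phi_{\mathcal W}=[\phi(\omega_j,x_i)]_{ij}$ and $\phi_{\mathcal W}(x)=[\phi(\omega_j,x)]_j$. With $k_N(x)=[k(x_i,x)]_i$, the least-norm and infinite-width regressors are
$$h_{\mathcal W}(x)=\phi_{\mathcal W}(x)^\top\Phi_{\mathcal W}^+y,\qquad h_\infty(x)=k_N(x)^\top K^{-1}y .$$

**Notation.** Fix a test point $x^*$ and define
$$w(\omega)=K^{-1/2}[\phi(\omega,x_i)]_i,\quad g(\omega)=\phi(\omega,x^*)-k_N(x^*)^\top K^{-1/2}w(\omega),\quad v=K^{-1/2}y.$$
Then $\mathbb E[ww^\top]=I$ and $\mathbb E[wg]=0$. The number $r^2=\mathbb Eg^2$ is the Gaussian process posterior variance at $x^*$, and $\|v\|$ is the RKHS norm of $h_\infty$. We call $\ell=\|w\|^2$ the leverage of a feature.

If $G_{\mathcal W}=\sum_{\omega\in\mathcal W}w(\omega)w(\omega)^\top$ is invertible, substitution gives
$$\Delta(\mathcal W):=h_{\mathcal W}(x^*)-h_\infty(x^*)=v^\top\beta(\mathcal W),\qquad \beta(\mathcal W):=G_{\mathcal W}^{-1}\sum_{\omega\in\mathcal W}w(\omega)g(\omega).\tag{1}$$
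We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

**Recycled ensembles.** To *prune* a multiset whose feature matrix $\Phi$ has rank $N$, keep an index set $J$ of size $N$ with probability $\det(\Phi_J)^2/\det(\Phi\Phi^\top)$. These probabilities sum to one by Cauchy–Binet. We call the kept features a *core*. Let $d=D-N\ge1$ and $n_0\ge N$.

1. Draw $n_0$ i.i.d. features, and continue drawing if necessary until the rank is $N$. Prune them to a core $S_0$.
2. For $m\ge1$, draw a multiset $\Xi_m$ of $d$ fresh i.i.d. features. Put $\mathcal W_m=S_{m-1}\cup\Xi_m$, and prune $\mathcal W_m$ to $S_m$.

Step 1 terminates almost surely because $K$ is invertible. The ensemble is $\bar h_M=\frac1M\sum_{m=1}^Mh_{\mathcal W_m}$.

For $j\ge N$, let $\nu_j$ be the law with density $\frac{(j-N)!}{j!}\det G$ with respect to $\pi^j$. We call the ensemble *stationary* if step 1 is replaced by $S_0\sim\nu_N$.

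**Assumptions.** The exact equivalences need nothing further. In Section 3.2 we assume that the features have finite sixth moments at $x_1,\dots,x_N,x^*$. This covers Lipschitz activations with Gaussian weights, including ReLU. With $\psi=(v^\top w)g$ and $\Gamma=\mathbb E[g^2ww^\top]$, our bounds use
$$s^2=\mathbb E\psi^2,\qquad \kappa=\|\mathbb E[\ell\,ww^\top]\|,\qquad \gamma=\max(r^2,\|\Gamma\|),\qquad \tau=\mathbb E[\ell\psi^2].$$
Taking a trace shows that $\kappa\ge N$. For centered Gaussian features, $\kappa=N+2$ and $s=r\|v\|$.

## 3 Main Results

### 3.1 Exact Equivalence of Infinite Ensembles and Infinite-Width Models

We first explain why the ensemble has to change.

**Proposition 3.1 (Independent members do not suffice).**

(a) Fix $N$, $D$ and $y$ with $y_1\neq0$. There are a feature map and distributions $\pi_p$, $0<p<1$, all satisfying the tail and rank conditions, with the following property. Any possibly randomized rule that maps $D$ i.i.d. features to a prediction, and does not depend on $p$, has mean $h_\infty(x^*)$ for at most $D+1$ values of $p$.

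(b) For ReLU features with Gaussian weights, there is a dataset on which the independent least-norm ensemble diverges to $+\infty$ at $x^*$, for every $D$. Softplus features on this dataset satisfy both conditions and give an arbitrarily large gap.

The proof is in Appendix A. Both parts contradict Theorem 3.2 of Dern et al. (2025). The proof of their Lemma 3.1 bounds the tail of an average of terms $g\,w^\top v/(1+w^\top Bw)$ by the tail of the same average without denominators. That step fails because unequal denominators can destroy cancellation.

**Theorem 3.2 (Equivalence for every feature distribution).** For every $D>N$, every $n_0\ge N$ and every $x^*$, the recycled ensemble satisfies
$$\bar h_M(x^*)\longrightarrow h_\infty(x^*)\qquad\text{almost surely as }M\to\infty.$$

The proof is in Appendix B.2. ReLU features, discrete features and features with only two moments are all covered.

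In general one cannot inherit fewer than $N$ features. Suppose a feature vanishes on all training inputs with positive probability. Under any label-independent rule that inherits fewer than $N$, a positive fraction of members then have rank below $N$. The average of the projections $\Phi\Phi^+$ cannot converge to $I$, so the equivalence fails at a training input for some $y$.

### 3.2 Ensembles versus Single Models at a Finite Feature Budget

An ensemble of $M$ members uses $n=Md$ fresh features, $\mathcal W^*=\Xi_1\cup\dots\cup\Xi_M$. By (1), the single model $h_{\mathcal W^*}$ deviates from $h_\infty$ at $x^*$, to first order, by
$$L_n=\frac1n\sum_{\omega\in\mathcal W^*}\psi(\omega),\qquad \mathbb EL_n^2=\frac{s^2}{n}.$$
The ensemble has the same leading term, although no member sees more than $D$ features.

**Theorem 3.3 (Finite-budget equivalence).** For the stationary recycled ensemble and every $M\ge1$:

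(a) For every $d\ge1$, we have $\mathbb E\bar h_M(x^*)=h_\infty(x^*)$ and
$$\mathbb E\big(\bar h_M(x^*)-h_\infty(x^*)\big)^2\le\frac{2\big(s^2+(\kappa-1)r^2\|v\|^2\big)}{n}.$$

(b) If $d\ge4\kappa\log(e\kappa)$, then
$$\big\|\bar h_M(x^*)-h_\infty(x^*)-L_n\big\|_2\le\frac{\varepsilon}{\sqrt n},\qquad \varepsilon=10\|v\|\sqrt{\frac{\gamma\kappa\log d}{d}}+3\sqrt{\frac\tau d}.$$

The proof (Appendix B.3) represents a member's error as the conditional expectation of a stochastic gradient iterate. The representation holds for all step sizes. One step of size 1 removes the influence of the inherited core on the conditional mean, and later small steps bring the variance close to $s^2/d$. No bound on the smallest singular value of a member's feature matrix is needed.

**Corollary 3.4.** Let $0<\delta<1/4$. Start the ensemble as in step 1, with $n_0\ge N+N\kappa/\delta^2$. If $d\ge4\kappa\log(e\kappa)$ and $n\ge4N\kappa/\delta$, then with probability at least $1-4\delta$,
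$$|\bar h_M(x^*)-h_{\mathcal W^*}(x^*)|\le\frac{\varepsilon}{\sqrt{\delta n}}+\frac{2\|v\|\sqrt{N\kappa\gamma}}{\delta n}.$$

Suppose, for example, that every linear combination of the entries of $(w,g)$ has $L^6$ norm at most $C$ times its $L^2$ norm. Hölder's inequality gives $\kappa\le C^4N$, $\gamma\le C^4r^2$ and $\tau\le C^6Nr^2\|v\|^2$. For fixed $C$ and $\delta$, the bound becomes
$$\frac{r\|v\|}{\sqrt n}\cdot O\left(\sqrt{\frac{N\log d}{d}}+\frac N{\sqrt n}\right).$$
The second factor vanishes when $d\gg N\log N$ and $n\gg N^2$. The $O(N^2)$ initial features are then a negligible part of the budget.

We next show that the width condition is sharp. We also compare with *determinantal averaging*, which weights independent members in proportion to $\det(\Phi\Phi^\top)$.

**Proposition 3.5 (Lower bounds).**

(a) For $N\ge2$ there is a family of feature distributions along which $\kappa,\tau\to N$ and $s,\gamma,\|v\|\to1$, while for all $d$ and $M$ the stationary ensemble has
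$$\liminf\ n\,\mathbb E\big(\bar h_M(x^*)-h_\infty(x^*)\big)^2\ge d(1-1/N)^{d+1}.$$
At $d=\lfloor\frac12N\log N\rfloor$, the right side is of order $\sqrt N\log N$.

(b) For every $N$ there is a problem with $s=1$, and with $C$ bounded by an absolute constant, on which determinantal averaging has asymptotic variance at least $\exp(0.18N^2/D)/(3n)$. Here $D>N$ is fixed and $n=MD\to\infty$.

The proof is in Appendix B.4. On the problem in (b) with $D\asymp N^{3/2}$, recycling has variance $(1+o(1))/n$, whereas determinantal averaging loses a factor $\exp(\Omega(\sqrt N))$.

### 3.3 Dependence between Members and Uncertainty Quantification

When the leverage is bounded, wide recycled members are nearly independent.

**Theorem 3.6 (Correlation between members).** Suppose $\ell\le\mu$ almost surely. In the stationary ensemble, any two nonconstant square-integrable statistics $f,f'$ satisfy
$$\big|\operatorname{Corr}\big(f(\mathcal W_m),f'(\mathcal W_{m+t})\big)\big|\le\Big(\frac{2\mu-1}{2\mu-1+d}\Big)^t.$$
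For $d=1$, the bound is attained for every $N$ and every $\mu\ge N$.

The proof is in Appendix B.5. For $N=1$ this is the rate of Andrieu et al. (2018). The theorem shows that the same formula holds for all $N$.

Dern et al. (2025) observe that ensemble variance need not be proportional to Gaussian process variance. The cores of a recycled ensemble do recover that quantity, through an identity of Ermakov and Zolotukhin (1960).

**Corollary 3.7.** If $N$ i.i.d. features have full rank almost surely, then
$$\frac1M\sum_{m=1}^M\big(h_{S_m}(x^*)-\bar h_M(x^*)\big)^2\longrightarrow r^2\|v\|^2\qquad\text{almost surely.}$$

### 3.4 Exact Equivalence for Every Ridge

Fix $\tilde\lambda>0$ and $t>0$, and put $\alpha=t\tilde\lambda$. Start from an empty core, and give each member a Poisson$(t)$ number of fresh features. A member predicts
$$h^\alpha_{\mathcal W}(x)=\phi_{\mathcal W}(x)^\top\Phi^\top(\Phi\Phi^\top+\alpha I)^{-1}y.$$
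It passes on an index set $J$, of any size, with probability proportional to $\det(\Phi_J^\top\Phi_J/\alpha)$. The empty determinant is 1.

**Theorem 3.8.** Almost surely,
$$\frac1M\sum_{m=1}^M h^\alpha_{\mathcal W_m}(x^*)\longrightarrow k_N(x^*)^\top(K+\tilde\lambda I)^{-1}y,$$
and the average width converges to $\bar D=t+\operatorname{tr}K(K+\tilde\lambda I)^{-1}$.

The proof is in Appendix C. In terms of the normalized ridge $\lambda=\alpha/\bar D$,
$$\tilde\lambda=\lambda+\frac{\tilde\lambda}{\bar D}\operatorname{tr}K(K+\tilde\lambda I)^{-1}.$$
This is the effective ridge equation of Jacot et al. (2020). It describes independent Gaussian members approximately, and recycled members exactly for arbitrary features.

## 4 Conclusion

For Question 1, the equivalence between infinite ensembles and infinite-width models fails for independent members. It holds for every feature distribution once consecutive members share a volume-sampled core. For Question 2, moderately wide recycled members match a single large model at the same budget, including its leading random fluctuation.

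Recycling makes feature selection sequential, although the members can be fitted in parallel afterwards. Our results concern frozen features and do not cover networks whose hidden layers are trained.

## Impact Statement

This work is theoretical. It cautions against treating independent ensembles and wide models as interchangeable when the features are not Gaussian.

## Appendix

Appendix A treats independent ensembles, Appendix B recycled ridgeless ensembles, and Appendix C the ridge case.

## A Proofs for Independent Ensembles

*Proof of Proposition 3.1.* (a) We use the degree argument of Halmos (1946). Let $\omega=(a,z)$, with independent $a\sim\mathrm{Bernoulli}(p)$ and $z\sim\mathcal N(0,I_N)$. Put
$$\phi(\omega,x_i)=(1+a)z_i,\qquad\phi(\omega,x^*)=az_1.$$
The features are sub-Gaussian and their training values have a density, so both conditions hold. We have $K=(1+3p)I$ and $h_\infty(x^*)=2py_1/(1+3p)$.

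If the rule is integrable for some $p$, conditioning on $a_1,\dots,a_D$ shows that its mean is a polynomial $P(p)$ of degree at most $D$. The polynomial $(1+3p)P(p)-2py_1$ is nonzero at $p=-1/3$. It therefore has at most $D+1$ roots.

(b) Take $N=1$, $x_1=(1,0)$, $x^*=(0,1)$, $y=1$ and $\omega_i=(z_i,z_i')\sim\mathcal N(0,I_2)$. For a nonnegative activation $\sigma$, with $0/0=0$,
$$h_{\mathcal W}(x^*)=\frac{\sum_i\sigma(z_i)\sigma(z_i')}{\sum_i\sigma(z_i)^2}\ge0,\qquad h_\infty(x^*)=\frac{(\mathbb E\sigma(z_1))^2}{\mathbb E\sigma(z_1)^2}\le1.$$
For ReLU, on the event that $z_1>0$ and $z_2,\dots,z_D<0$, the prediction is $\sigma(z_1')/z_1$. Its mean is therefore infinite, and the strong law gives divergence.

The softplus activations $c^{-1}\log(1+e^{cz})$ are positive and Lipschitz, so they satisfy both conditions here. They converge to ReLU as $c\to\infty$. By Fatou's lemma on the same event, the mean prediction tends to infinity. ∎

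## B Proofs for Recycled Ridgeless Ensembles

### B.1 Volume sampling and a gradient representation

For square-integrable $\mathbb R^j$-valued functions $p,q$ and i.i.d. $\omega_1,\dots,\omega_j$, expanding both determinants gives Andréief's identity:
$$\mathbb E\big[\det[p(\omega_i)]_{i\le j}\,\det[q(\omega_i)]_{i\le j}\big]=j!\,\det\mathbb E[pq^\top].\tag{2}$$
Write $\Psi(S)=\det[w(\omega)]_{\omega\in S}$. Then $\nu_N$ has density $\Psi^2/N!$, and pruning selects $J$ with probability $\Psi(\mathcal W_J)^2/\det G_{\mathcal W}$.

Let $S\sim\nu_N$, let $\xi_1,\xi_2,\dots$ be independent draws from $\pi$, and let $\mathcal V_j$ be the unordered multiset $S\cup\{\xi_1,\dots,\xi_j\}$. The next lemma collects known facts (Dereziński et al., 2022; Ermakov and Zolotukhin, 1960; Hough et al., 2006).

**Lemma B.1.**

(a) $\mathcal V_j\sim\nu_{N+j}$, and given $\mathcal V_j$, the core $S$ is distributed as its pruning. For $j\ge1$, the feature $\xi_j$ is its $i$th element with conditional probability $(1-H_i)/j$, where $H_i=w_i^\top G_{\mathcal V_j}^{-1}w_i$.

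(b) $\mathbb E\beta(S)=0$ and $\mathbb E[\beta(S)\beta(S)^\top]\preceq r^2I$. Equality holds if $\Psi\ne0$ almost everywhere under $\pi^N$.

(c) $\mathbb E\sum_{\omega\in S}f(\omega)=\mathbb E[\ell f]$ and $\operatorname{Var}\sum_{\omega\in S}f(\omega)\le\mathbb E[\ell f^2]$, whenever the respective right side is finite.

*Proof.* (a) Shuffle the $N+j$ features, and let $J$ be the set of positions of $S$. The joint density of the shuffled tuple and $J$ is $\Psi(\omega_J)^2/\big(N!\binom{N+j}{N}\big)$. Summing over $J$ by Cauchy–Binet proves the first two claims. The position of $\xi_j$ is uniform outside $J$. It thus equals $i$ with probability $\det(G-w_iw_i^\top)/(j\det G)=(1-H_i)/j$.

(b) Let $\Psi_i$ be $\Psi$ with the $i$th coordinate of $w$ replaced by $g$. Cramer's rule gives $\beta_i=\Psi_i/\Psi$. By (2), $\mathbb E_\pi[\Psi\Psi_i]=0$ and $\mathbb E_\pi[\Psi_i\Psi_j]=N!\,r^2\delta_{ij}$. Hence the mean is zero, and for every vector $c$,
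$$\mathbb E(c^\top\beta(S))^2=\frac1{N!}\mathbb E_\pi\Big[\Big(\sum_ic_i\Psi_i\Big)^2\mathbf 1_{\Psi\ne0}\Big]\le r^2\|c\|^2.$$
Equality holds when the indicator is 1 almost everywhere.

(c) The law $\nu_N$ is the projection determinantal process with kernel $w(\omega)^\top w(\omega')$. Its one- and two-point intensities are $\ell(\omega)$ and $\ell(\omega)\ell(\omega')-(w(\omega)^\top w(\omega'))^2$. These give the stated mean and the variance $\mathbb E[\ell f^2]-\|\mathbb E[fww^\top]\|_F^2$. ∎

For deterministic step sizes $\eta_j$, define
$$b_0=\beta(S),\qquad b_j=b_{j-1}+\eta_j\,w(\xi_j)\big(g(\xi_j)-w(\xi_j)^\top b_{j-1}\big).\tag{3}$$
These iterates serve only in the analysis. When all steps are zero, the next lemma is the reverse sampling identity of Dereziński and Warmuth (2018).

**Lemma B.2.** For all step sizes,
$$\mathbb E[b_j\mid\mathcal V_j]=\beta(\mathcal V_j),\qquad \mathbb E[b_j\mid S]=\prod_{i\le j}(1-\eta_i)\,\beta(S).$$
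In particular, $\mathbb Eb_j=0$.

*Proof.* Each $b_j$ is integrable because $\xi_j$ is independent of $b_{j-1}$. The second identity follows from $\mathbb E[ww^\top]=I$ and $\mathbb E[wg]=0$.

We prove the first by induction. The update is affine in $b_{j-1}$, so conditioning on $(\mathcal V_{j-1},\xi_j)$ replaces $b_{j-1}$ by $\beta(\mathcal V_{j-1})$.

Now condition on $\mathcal V_j$. Write $G$ and $\beta$ for its Gram matrix and least squares fit, and $\rho_i=g_i-w_i^\top\beta$ for its residuals. If $H_i<1$, the fit $\beta_{-i}$ without element $i$ satisfies
$$\beta_{-i}=\beta-\frac{G^{-1}w_i\rho_i}{1-H_i},\qquad g_i-w_i^\top\beta_{-i}=\frac{\rho_i}{1-H_i}.$$
Lemma B.1(a) therefore gives
$$\mathbb E[b_j\mid\mathcal V_j]=\beta+\frac1j(\eta_jI-G^{-1})\sum_{i:H_i<1}w_i\rho_i.$$
An element with $H_i=1$ has zero residual. The sum thus equals $\sum_iw_i\rho_i$, which vanishes by the normal equations. ∎

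### B.2 Equivalence in the infinite-ensemble limit

On the $L^2$ space of $(S,\xi_1,\dots,\xi_d)$, let $\Pi_S$ and $\Pi_W$ be the conditional expectations given $S$ and given $\mathcal V_d$. Both are orthogonal projections. By Lemma B.1(a), if $S_0\sim\nu_N$ then $(S_{m-1},\Xi_m)$ is a stationary Markov chain with transition operator $\Pi_W\Pi_S$.

*Proof of Theorem 3.2 and Corollary 3.7.* We first show that this chain is ergodic. Suppose $u=\Pi_W\Pi_Su$. Neither projection can decrease the norm of $u$, so $u=\Pi_Su=\Pi_Wu$.

Call an $N$-element sub-multiset a *basis* if $\Psi\ne0$ on it. Then $u$ is a function of the core that takes a single value on all bases of $\pi^D$-almost every tuple. Since $D\ge N+1$, Fubini's theorem gives the same for $\pi^{N+1}$-almost every tuple.

Draw $2N$ i.i.d. features. Almost surely, $u$ agrees on any two of their bases that differ by one exchange. Any two bases are connected by such exchanges. Hence $u$ agrees on the first $N$ and the last $N$ features whenever both are bases. It follows that $u$ is $\nu_N$-almost surely constant, which proves ergodicity.

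Lemma B.2 with zero steps gives $\Delta(\mathcal V_d)=\Pi_W\Delta(S)$. By Lemma B.1(b), this variable is centered and square-integrable. Birkhoff's theorem now yields $\frac1M\sum_m\Delta(\mathcal W_m)\to0$ for $\nu_N$-almost every initial core.

The core from step 1 is a basis found at one of countably many index sets of an i.i.d. sequence. Its law is therefore absolutely continuous with respect to $\nu_N$, and the theorem follows.

For the corollary, apply Birkhoff's theorem also to $\Delta(S_m)$ and $\Delta(S_m)^2$, and use the equality case of Lemma B.1(b). ∎

### B.3 Finite feature budgets

The following is a dual form of the variance bound of Kipnis and Varadhan (1986).

**Lemma B.3.** Let $T\in L^2$ satisfy $\Pi_ST=0$, and put $f=\Pi_WT$. In the stationary ensemble,
$$M\|f\|_2^2\le\Big\|\sum_{m=1}^Mf(\mathcal W_m)\Big\|_2^2\le2M\|T\|_2^2.$$

*Proof.* Put $Q=\Pi_W\Pi_S\Pi_W$, so that $0\preceq Q\preceq I$. Then
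$$\mathbb E[f(\mathcal W_m)f(\mathcal W_{m+t})]=\langle f,Q^tf\rangle\ge0.$$
This gives the lower bound. It also gives the upper bound $2M\langle f,Rf\rangle$, where $R=\sum_{t=0}^{M-1}Q^t$.

Let $A=\Pi_W(I-\Pi_S)$. Then $f=AT$ and $AA^*=\Pi_W-Q\preceq I-Q$. Thus $R^{1/2}AA^*R^{1/2}\preceq I-Q^M\preceq I$, and so $\langle f,Rf\rangle=\|R^{1/2}AT\|_2^2\le\|T\|_2^2$. ∎

*Proof of Theorem 3.3.* Unbiasedness was shown in Appendix B.2. We use the standard covariance recursion for stochastic gradients (see Jain et al., 2018). Let $\Sigma_j=\mathbb E[b_jb_j^\top]$. Since $b_{j-1}$ is centered and independent of $\xi_j$,
$$\begin{aligned}\Sigma_j&=(1-\eta_j)^2\Sigma_{j-1}+\eta_j^2\big(\Gamma+\mathbb E[(ww^\top-I)\Sigma_{j-1}(ww^\top-I)]\big)\\&\preceq(1-\eta_j)^2\Sigma_{j-1}+\eta_j^2\big(\Gamma+(\kappa-1)\|\Sigma_{j-1}\|I\big).\end{aligned}\tag{4}$$
Recall that $\Sigma_0\preceq r^2I$ and $v^\top\Gamma v=s^2$.

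For (a), let $T_j$ be $v^\top b_d$ for the schedule with $\eta_j=1$ and all other steps zero. Given $S$, the $T_j$ are independent and centered. By (4), $\|T_j\|_2^2\le s^2+(\kappa-1)r^2\|v\|^2$. By Lemma B.2, $\Pi_WT_j=\Delta$. Applying Lemma B.3 to $\frac1d\sum_jT_j$ proves (a).

We prove (b) in three steps.

***First step: choosing the step sizes.*** Take $\eta_1=1$, so that $\|\Sigma_1\|\le\kappa\gamma$. Next take $q=\lceil2\kappa\log\kappa\rceil$ steps of size $1/\kappa$. For these, (4) gives
$$\|\Sigma_j\|\le(1-1/\kappa)\|\Sigma_{j-1}\|+\gamma/\kappa^2,$$
and hence $\|\Sigma_{q+1}\|\le e^{-q/\kappa}\kappa\gamma+\gamma/\kappa\le2\gamma/\kappa$.

Since $q+1\le2\kappa\log(e\kappa)\le d/2$, there remain $d'=d-q-1\ge d/2$ steps. Put $t_i=2\kappa+i$, give the $i$th remaining step size $1/t_i$, and write $\Sigma^{(i)}=\Sigma_{q+1+i}$. Then
$$t_i^2\Sigma^{(i)}\preceq t_{i-1}^2\Sigma^{(i-1)}+\Gamma+\kappa\|\Sigma^{(i-1)}\|I.\tag{5}$$
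We claim that $\|\Sigma^{(i)}\|\le4\gamma/t_i$. This holds at $i=0$. Inductively, the right side of (5) has norm at most $4\gamma t_{i-1}+\gamma+2\gamma\le4\gamma t_i$.

Let $T=v^\top b_d$. Summing (5) and using $\sum_{i=0}^{d'-1}1/t_i\le\log d$ gives
$$t_{d'}^2\|T\|_2^2\le d's^2+\kappa\gamma\|v\|^2(8+4\log d).$$
We have $t_{d'}\ge d'\ge d/2$, $s^2\le\gamma\|v\|^2$ and $d\ge4\kappa\ge4$. Therefore
$$d\|T\|_2^2-s^2\le\frac{q+1}{d'}s^2+\frac{4\kappa\gamma\|v\|^2(8+4\log d)}{d}\le\frac{50\,\kappa\gamma\|v\|^2\log d}{d}.\tag{6}$$
Lemma B.2 gives $\Pi_WT=\Delta$. Because $\eta_1=1$, it also gives $\Pi_ST=0$.

***Second step: comparing with the linear statistic.*** Let $\Lambda=\frac1d\sum_{j}\psi(\xi_j)$. Since $b_{j-1}$ is centered, (3) gives $\mathbb E[b_j\psi(\xi_j)]=\eta_j\Gamma v$. Each later step $i$ multiplies this expectation by $1-\eta_i$. Moreover,
$$\sum_j\eta_j\prod_{i>j}(1-\eta_i)=1-\prod_i(1-\eta_i)=1.$$
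Thus $\langle T,\Lambda\rangle=s^2/d=\|\Lambda\|_2^2$. It follows that $d\|T-\Lambda\|_2^2$ equals the left side of (6).

***Third step: summing over members.*** Put $u(S)=\sum_{\omega\in S}\psi(\omega)$. By Lemma B.1(c), $\operatorname{Var}u\le\tau$. The variable $d\Lambda+u$ depends only on $\mathcal V_d$, so $\Pi_W$ fixes it. Hence
$$\Delta-\Lambda=\Pi_W(T-\Lambda)+\frac1d(u-\Pi_Wu).$$
Summed over the $M$ members, the left side is $M(\bar h_M(x^*)-h_\infty(x^*)-L_n)$. Since $\Pi_S(T-\Lambda)=0$, Lemma B.3 bounds the $L^2$ norm of the first sum on the right by $\sqrt{2M}\,\|T-\Lambda\|_2$. For the second,
$$\sum_m\big(u(S_{m-1})-\Pi_Wu(\mathcal W_m)\big)=u(S_0)-u(S_M)+\sum_m\big(u(S_m)-\Pi_Wu(\mathcal W_m)\big).$$
The last sum is a martingale whose increments have variance at most $\tau$. The whole expression thus has norm at most $(2+\sqrt M)\sqrt\tau\le3\sqrt{M\tau}$. Combining the two bounds,
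$$\sqrt n\,\|\bar h_M(x^*)-h_\infty(x^*)-L_n\|_2\le\sqrt{2d}\,\|T-\Lambda\|_2+3\sqrt{\tau/d}\le\varepsilon.\qquad∎$$

*Proof of Corollary 3.4.* By Lemma B.1(a) and (c),
$$\mathbb E_{\nu_j}G\preceq(j-N+\kappa)I.\tag{7}$$
Concavity of $\log\det$ and the bound $n_0!/(n_0-N)!\ge(n_0-N+1)^N$ give
$$\mathrm{KL}(\nu_{n_0}\,\|\,\pi^{n_0})\le N\log\frac{n_0-N+\kappa}{n_0-N+1}\le\delta^2.$$
Pruning maps $\nu_{n_0}$ to $\nu_N$. By Pinsker's inequality, the ensemble can therefore be coupled to agree with a stationary one except with probability $\delta$. For the stationary ensemble, Chebyshev's inequality gives $|\bar h_M(x^*)-h_\infty(x^*)-L_n|\le\varepsilon/\sqrt{\delta n}$ except with probability $\delta$.

For the single model, put $\hat G=G_{\mathcal W^*}/n$ and $\hat z=\frac1n\sum_{\mathcal W^*}wg$. Since $\mathbb E\|\hat G-I\|_F^2\le N\kappa/n$, we have $\hat G\succeq I/2$ except with probability $\delta$. On that event,
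$$|\Delta(\mathcal W^*)-L_n|=\big|((\hat G-I)v)^\top\hat G^{-1}\hat z\big|\le2\|(\hat G-I)v\|\,\|\hat z\|.$$
Also $\mathbb E\|(\hat G-I)v\|^2\le\kappa\|v\|^2/n$ and $\mathbb E\|\hat z\|^2\le N\gamma/n$. By the Cauchy–Schwarz and Markov inequalities, the right side is at most $2\|v\|\sqrt{N\kappa\gamma}/(\delta n)$ except with probability $\delta$. A union bound finishes the proof. ∎

### B.4 Lower bounds

*Proof of Proposition 3.5.* (a) Let $\omega=(j,\zeta,\zeta')$, where $j$ is uniform on $\{1,\dots,N\}$ and $\zeta,\zeta'$ are uniform signs, all independent. For $\theta>0$, set
$$[\phi(\omega,x_i)]_i=\sqrt N\zeta'e_j+\theta\zeta e_1,\qquad\phi(\omega,x^*)=\zeta,\qquad y=e_1.$$
Then $K=I+\theta^2e_1e_1^\top$ and $h_\infty(x^*)=\theta/(1+\theta^2)$. As $\theta\to0$, we have $w\to\sqrt N\zeta'e_j$ and $g\to\zeta$, which gives the stated limits.

Let $E$ be the event that no feature of a member has $j=1$. On $E$, interpolation at $x_1$ forces $h_{\mathcal W}(x^*)=1/\theta$. Conditionally on $j\ne1$, the training features have second moment matrix $\operatorname{diag}(\theta^2,\frac N{N-1},\dots,\frac N{N-1})$. By Cauchy–Binet and (2),
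$$\nu_D(E)=(1-1/N)^{d+1}\frac{\theta^2}{1+\theta^2}.$$
Thus $\liminf_{\theta\to0}\|\Delta\|_2^2\ge(1-1/N)^{d+1}$. The lower bound in Lemma B.3 proves the claim.

(b) Use the training features $(1+a)z$ of Appendix A with $p=1/2$. Let $\phi(\omega,x^*)$ be an independent uniform sign, and take $\|v\|=1$. Then $s=1$, $\kappa=1.36(N+2)$, and $(w,g)$ is sub-Gaussian with an absolute constant.

Let $Y$ be the density of $\nu_D$ with respect to $\pi^D$. The error of determinantal averaging is $\sum_mY_m\Delta_m/\sum_mY_m$. The variable $Y\Delta$ is centered and is a polynomial in the features. So $\sqrt M$ times the error is asymptotically normal, with variance
$$\sigma^2=\mathbb E_{\pi^D}[Y^2\Delta^2]=\mathbb E_{\nu_D}[Y\,v^\top G^{-1}v]\ge\mathbb E_{\nu_D}\Big[\frac{Y}{v^\top Gv}\Big]\ge\frac{\exp\mathrm{KL}(\nu_D\|\pi^D)}{d+\kappa}.$$
The last step uses Jensen's inequality twice and (7).

Since $\mathbb E[\ell a]=0.8N$, Lemma B.1 shows that each $a_i$ has mean $\frac12+0.3N/D$ under $\nu_D$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Pinsker's inequality then gives $\mathrm{KL}\ge2D(0.3N/D)^2=0.18N^2/D$. Finally, $d+\kappa\le3D$. ∎

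### B.5 Correlation between members

*Proof of Theorem 3.6.* We show that every centered function $u$ of the core satisfies
$$\|u-\Pi_Wu\|_2^2\ge\frac{d}{2\mu-1+d}\|u\|_2^2.\tag{8}$$
On centered functions this gives $\|Q\|=\|\Pi_W\Pi_S\|^2\le(2\mu-1)/(2\mu-1+d)$, which implies the bound.

***First step: $d=1$.*** Give antisymmetric functions of $j$ features the squared norm $\mathbb E_{\pi^j}[F^2]/j!$. For $f\in L^2(\pi)$, let
$$(f\wedge F)(\omega_0,\dots,\omega_j)=\sum_i(-1)^if(\omega_i)F(\omega_{-i}),$$
and let $\iota_f$ be the adjoint of $F\mapsto f\wedge F$. We use the standard exterior algebra identities
$$\iota_f^2=0,\qquad \iota_f(f'\wedge F)+f'\wedge\iota_fF=\langle f,f'\rangle F.$$
They imply that both $\iota_f$ and its adjoint have norm at most $\|f\|$.

Extend the coordinates $\chi_1,\dots,\chi_N$ of $w$ to an orthonormal basis $(\chi_j)$ of $L^2(\pi)$. The function $F=u\Psi$ has norm $\|u\|_2$ and is orthogonal to $\Psi=\chi_1\wedge\dots\wedge\chi_N$. Every other basis wedge of degree $N$ omits some indices $j\le N$, and contains equally many indices $j>N$. Hence
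$$Z:=\sum_{j\le N}\|\chi_j\wedge F\|^2=\sum_{j>N}\|\iota_{\chi_j}F\|^2\ge\|u\|_2^2.$$

Let $z=(\chi_j\wedge F)_{j\le N}$, a vector-valued function of $\omega_0,\dots,\omega_N$. We claim that
$$\frac1{(N+1)!}\,\mathbb E\sum_{i=0}^N\big(w(\omega_i)^\top z\big)^2\le2\mu Z.\tag{9}$$
Both sides are continuous in $F$, so we may assume that $F$ involves only $\chi_1,\dots,\chi_{N'}$ for some $N'\ge N$. For fixed $\omega$, put
$$p=\sum_{j\le N}\chi_j(\omega)\chi_j,\qquad q=\sum_{N<j\le N'}\chi_j(\omega)\chi_j.$$
Evaluating the first argument at $\omega$ is the operator $\iota_{p+q}$. By symmetry and $p\perp q$, the left side of (9) is
$$\mathbb E_\omega\|\iota_{p+q}(p\wedge F)\|^2=\mathbb E_\omega\|\iota_p(p\wedge F)-p\wedge\iota_qF\|^2.$$
The two terms are orthogonal because $\iota_p^2=0$. Since $\|p\|^2=\ell(\omega)\le\mu$, the expression is at most $\mu\,\mathbb E_\omega(\|p\wedge F\|^2+\|\iota_qF\|^2)=2\mu Z$. This proves (9).

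Since $\chi_j\wedge\Psi=0$ for $j\le N$, we can write
$$z=\sum_i(-1)^iw(\omega_i)\Psi(\omega_{-i})\big(u(\omega_{-i})-\Pi_Wu\big).$$
Take the inner product with $z$, integrate, and apply Cauchy–Schwarz and (9). This gives $Z\le\sqrt{2\mu Z}\,\|u-\Pi_Wu\|_2$. With $Z\ge\|u\|_2^2$, we obtain (8) for $d=1$.

***Second step: general $d$.*** For $d=1$, the operator $I-\Pi_S\Pi_W$ on centered functions of the core has an inverse of norm at most $2\mu$. Let $\tilde u$ be the image of $u$ under this inverse, and put
$$U_1(S,\xi)=\tilde u(S)-\mathbb E[\tilde u(S)\mid S\cup\{\xi\}].$$
Then $\mathbb E[U_1\mid S]=u$ and $\|U_1\|_2^2=\langle\tilde u,u\rangle\le2\mu\|u\|_2^2$.

For general $d$, set $U=\frac1d\sum_jU_1(S,\xi_j)$. The $j$th summand is centered given $S\cup\{\xi_j\}$ and the other fresh features, so $\Pi_WU=0$. Conditional independence given $S$ yields $\|U\|_2^2\le\frac{2\mu+d-1}{d}\|u\|_2^2$. Now (8) follows from
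$$\|u\|_2^2=\langle u,U\rangle=\langle u-\Pi_Wu,U\rangle\le\|u-\Pi_Wu\|_2\|U\|_2.$$

***Third step: sharpness.*** Let $w=\sqrt\mu\,e_j$ with probability $1/\mu$ for each $j\le N$, and let $w=0$ otherwise. Attach an independent uniform sign to each feature. For $d=1$, the core feature in direction $e_1$ is replaced with probability $1/(2\mu)$. If $u$ is its sign, then $\Pi_Wu$ is an eigenfunction of $Q$ with eigenvalue $1-1/(2\mu)$. ∎

## C Proofs for Recycled Ridge Ensembles

*Proof of Theorem 3.8.* The stationary law below is the surrogate sketch of Dereziński et al. (2020). Let $\mathsf P$ be the law of a Poisson process with intensity $t\pi$. For square-integrable $\mathbb R^N$-valued functions $p,q$,
$$\mathbb E_{\mathsf P}\det\Big(I+\sum_{\omega\in\mathcal W}p(\omega)q(\omega)^\top\Big)=\det\big(I+t\,\mathbb E[pq^\top]\big).\tag{10}$$
To see this, expand in principal minors, apply Cauchy–Binet and (2), and use that the $j$th factorial moment of the number of points is $t^j$. The same expansion shows absolute integrability.

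Let $\nu$ have density proportional to
$$\det(I+\Phi\Phi^\top/\alpha)=\sum_J\det(\Phi_J^\top\Phi_J/\alpha)$$
with respect to $\mathsf P$. The multivariate Mecke formula (Last and Penrose, 2017, Chapter 4) states that, for measurable $f\ge0$,
$$\mathbb E_{\mathsf P}\sum_Jf(\mathcal W_J,\mathcal W_{J^c})=\sum_{j\ge0}\frac{t^j}{j!}\int\mathbb E_{\Xi\sim\mathsf P}f(S,\Xi)\,\pi^j(\mathrm dS).$$
So when $\mathcal W\sim\nu$ is pruned, the discarded features have law $\mathsf P$ and are independent of the core. Replacing them by fresh features therefore preserves $\nu$.

From every state, the next core is empty with positive probability. The stationary chain is thus ergodic, and the empty core has positive stationary mass. Birkhoff's theorem consequently applies to the chain started from the empty core.

It remains to compute two means under $\nu$. The matrix determinant lemma gives
$$\det\big(\alpha I+(\Phi+y\,\phi_{\mathcal W}(x^*)^\top)\Phi^\top\big)=\det(\alpha I+\Phi\Phi^\top)\big(1+h^\alpha_{\mathcal W}(x^*)\big).$$
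By (10), the left side is integrable under $\mathsf P$, with mean
$$\det\big(\alpha I+tK+t\,y\,k_N(x^*)^\top\big)=\det(\alpha I+tK)\big(1+k_N(x^*)^\top(K+\tilde\lambda I)^{-1}y\big).$$
Dividing by $\mathbb E_{\mathsf P}\det(\alpha I+\Phi\Phi^\top)=\det(\alpha I+tK)$ gives the claimed mean prediction.

Finally, (10) shows that the size of the core has generating function
$$z\mapsto\frac{\det(I+zK/\tilde\lambda)}{\det(I+K/\tilde\lambda)}.$$
Its mean is $\operatorname{tr}K(K+\tilde\lambda I)^{-1}$. Adding the mean number $t$ of fresh features gives $\bar D$. ∎
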